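# The Optimal Complexity of Adversarial Training at Every Level of Restart Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training minimizes an expected maximum of smooth losses. Without concavity in the perturbation, the standard guarantee for a $\zeta$-stationary point needs order $\zeta^{-4}$ attacks. Ordinary training needs order $\zeta^{-3}$ gradients. We show that one function governs the whole range between these rates. The disagreement modulus $\omega(r)$ is the largest mean squared distance between the weight gradients of two attacks that are both within $r$ of optimal. For every modulus, we determine the optimal number of oracle calls up to a squared logarithm. The upper bound uses one gradient per attack, allows inexact attacks that are regenerated at each step, and uses no smoothing. The lower bound holds for randomized methods that see the loss and gradient at every perturbation of a queried example. Smoothing the adversary therefore gains at most a squared logarithm in the worst case, at any level of disagreement. Up to logarithms, the rate of ordinary training is attainable exactly when $\omega(r)=O(\sqrt r)$. As an application we treat $\ell_q$ threat models with regular input densities and nonvanishing input gradients. For $1<q\le\infty$ the optimal exponent is $\max\{3,\,4-4/q\}$, with a transition at $q=4$.

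***Keywords*:** adversarial training; minimax optimization; oracle complexity; variance reduction; weak convexity; entropic smoothing.

## 1 Introduction

Adversarial training replaces the loss of each example by its maximum over a set of perturbations (Madry et al., 2018). The maximizer can jump when the weights move, and the stochastic gradient jumps with it. Such jumps violate the hypothesis under which variance reduction finds a $\zeta$-stationary point with $O(\zeta^{-3})$ gradients (Fang et al., 2018). What remains is the $O(\zeta^{-4})$ rate of the subgradient method (Davis & Drusvyatskiy, 2019).

Sert (2026) asked whether entropic smoothing of the adversary repairs this, and observed no gain. The restarts of the attack reached nearly equal losses with nearly equal weight gradients. The top eigenvalue of their Gibbs covariance was a thousand or more times smaller than the squared gradient bound $G^2$ used in the theory. That study suggests that any benefit of smoothing must be sought where restarts disagree.

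Two questions follow. When restarts agree, can an algorithm exploit it, although the objective still has kinks? When they disagree, does smoothing help? In the oracle model we answer yes to the first and no to the second. Let $\beta$ be the smoothness of the loss in the weights, $D_0$ the initial gap, and $\omega$ the disagreement modulus. Up to a squared logarithm, the optimal number of calls is

$$\frac{\beta D_0}{\zeta^2}\,M_\omega(\zeta),\qquad M_\omega(\zeta)=\frac G\zeta+\sup_{k\ge1}\frac{\omega(k^2\zeta^2/\beta)}{k\,\zeta^2}. \tag{1}$$

The first term of $M_\omega$ is the cost of ordinary training. The second is the cost of the adversary. The paper makes four contributions.

- We attain (1) for arbitrary compact perturbation sets and nonconcave losses, and we adapt to an unknown modulus.
- We prove the matching lower bound for every modulus, under an oracle that covers all temperatures, base measures, and numbers of restarts.
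- We identify $\omega(r)\asymp\sqrt r$ as the threshold up to which robustness does not change the exponent.
- We determine the exponent of the $\ell_q$ threat model for every $q>1$, under regular data and nonvanishing input gradients.

Section 2 discusses earlier work, and Section 3 proves the bounds. Section 4 assembles the main theorems and states their limits. Section 5 concludes.

## 2 Related Work

Three bodies of work are relevant. Section 2.1 treats convergence of adversarial training, Section 2.2 treats variance reduction, and Section 2.3 treats lower bounds.

### 2.1 Adversarial training and entropic objectives

Sinha et al. (2018) prove convergence when the inner problem is strongly concave. Without concavity the objective is still weakly convex, and Davis & Drusvyatskiy (2019) give $O(\beta D_0G^2/\zeta^4)$ calls. Meunier et al. (2021) regularize the adversary by entropy. Liu et al. (2025) use log-mean-exp smoothing to reach Goldstein stationarity with $\tilde O(\zeta^{-6})$ samples. Sert (2026) obtains $\tilde O(\zeta^{-4})$ for fixed candidates, under a criterion that counts all candidates within a fixed margin as active. Xiao et al. (2022) bound the gradient jumps by a constant in a stability analysis, which corresponds to a constant modulus.

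### 2.2 Variance reduction and stability of maximizers

Random anchors, and the control of variance by a gap in function value, are due to Johnson & Zhang (2013). Fang et al. (2018) and Zhou et al. (2018) reach $\zeta^{-3}$, up to logarithms, for mean-square Lipschitz gradients. Our estimator is a variant of the nested estimator of Zhou et al. The new part is its analysis for discontinuous gradients. Multilevel estimation of discontinuous functions is surveyed by Giles (2023). Lan & Yang (2019) and Zhou & Gu (2019) separate upper from lower curvature in smooth finite sums, which is analogous to a linear modulus.

Our modulus resembles the margin condition of Mammen & Tsybakov (1999), applied to the adversary. Agarwal et al. (2019) and Suggala & Netrapalli (2020) show that a random linear term stabilizes nonconvex optimizers. In Section 3.5 the random input plays a similar role.

### 2.3 Lower bounds

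Arjevani et al. (2023) prove that $\zeta^{-3}$ is optimal under mean-square smoothness, and that $\zeta^{-4}$ is optimal under bounded variance alone. Li & Pan (2026) prove $\Omega(\beta D_0G^2/\zeta^4)$ for weakly convex functions when the oracle returns the whole subdifferential. That oracle hides the nearly active candidates which smoothing uses, so their bound does not cover smoothing of the adversary.

Our construction takes hidden stages and a bounded radial map from Carmon et al. (2020). Like Peng et al. (2026), who treat smooth finite sums, we spread each hidden direction over all examples. The new element is a scalar adversary that carries this direction at a prescribed level of disagreement.

## 3 Methodology

We define the modulus (Section 3.1) and use it to bound gradient differences (Section 3.2). We then prove the upper bound (Section 3.3) and the lower bound (Section 3.4). Section 3.5 bounds the modulus on $\ell_q$ balls. The letters $c$ and $C$ denote positive universal constants that may change between lines. Unmarked norms are Euclidean.

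### 3.1 Problem setting

An example $\xi\sim\mathcal D$ has a nonempty compact set $\Delta(\xi)\subset\mathbb R^d$ of perturbations. This may be a box, a ball, or a finite list of candidates. The loss $\ell(\theta,\delta;\xi)$ is continuous in $(\theta,\delta)$. The set and the loss are measurable in $\xi$, so measurable maximizers exist. We usually omit $\xi$ and write $\nabla\ell$ for the gradient in $\theta\in\mathbb R^p$. The objective is

$$R(\theta)=\mathbb E\max_{\delta\in\Delta(\xi)}\ell(\theta,\delta).$$

**Assumption 1.** For all $\delta$ and $\xi$, the gradient $\nabla\ell(\cdot,\delta)$ is $\beta$-Lipschitz and has norm at most $G$. The function $R$ is finite, and $R(0)-\inf R\le D_0$.

Then $R$ is $\beta$-weakly convex. Define its Moreau envelope and its proximal gap by

$$\varphi(\theta)=\min_u\{R(u)+\beta\|u-\theta\|^2\},\qquad \Gamma(\theta)=R(\theta)-\varphi(\theta).$$

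The minimized function is $\beta$-strongly convex. Its minimizer $\hat\theta$ satisfies

$$\nabla\varphi(\theta)=2\beta(\theta-\hat\theta)\in\partial R(\hat\theta),\qquad \|\nabla\varphi(\theta)\|^2\le8\beta\,\Gamma(\theta). \tag{2}$$

Following Davis & Drusvyatskiy (2019), we call $\theta$ *$\zeta$-stationary* if $\|\nabla\varphi(\theta)\|\le\zeta$.

An *attack* is a random point $\delta\in\Delta(\xi)$, jointly distributed with $\xi$, whose loss is integrable. Its *deficit* at $\theta$ is $R(\theta)-\mathbb E\ell(\theta,\delta)$.

**Definition 1 (Disagreement modulus).** For $r>0$, let $\omega_\star(r)$ be the supremum of

$$\mathbb E\|\nabla\ell(\theta,\delta)-\nabla\ell(\theta,\delta')\|^2$$

over all $\theta$ and all pairs of attacks on the same example whose deficits at $\theta$ are at most $r$.

We call $\omega:(0,\infty)\to[0,4G^2]$ a *modulus* if $\omega(r)$ is nondecreasing and $\omega(r)/r$ is nonincreasing. The function $\omega_\star$ is a modulus. Indeed, replacing both attacks by the same exact maximizer with probability $1-a$ multiplies the deficits and the disagreement by $a$. Every modulus satisfies

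$$\omega(r_0)\min\{1,r/r_0\}\le\omega(r)\le\omega(r_0)(1+r/r_0). \tag{3}$$

Let $\mathcal P_\omega$ be the class of problems, in all dimensions, that satisfy Assumption 1 and $\omega_\star\le\omega$.

We use two oracles. Each receives a point $\theta$ and an example, which may be fresh or previously drawn.

- An *attack call* returns $g(\theta;\xi)=\nabla\ell(\theta,\delta)$, where $\delta$ is produced from $(\theta,\xi)$ by a fixed, possibly randomized procedure. Its deficit at $\theta$ is at most $\rho$, for every $\theta$. We take $\rho=\zeta^2/(100\beta)$ and write $\bar g(\theta)=\mathbb Eg(\theta;\xi)$.
- A *full call* returns the entire map $\delta\mapsto(\ell(\theta,\delta),\nabla\ell(\theta,\delta))$ on $\Delta(\xi)$.

A full call can simulate an attack call. It also determines every Gibbs-weighted gradient of the example.

### 3.2 A common attack for nearby weights

The attacks computed at two nearby weight vectors may be unrelated. The next lemma finds a third attack that is good at both, and compares each of the two with it. Put

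$$\tilde\omega(r)=\min\{G^2,\ \omega(r)+\beta r\}.$$

This is again a modulus.

**Lemma 1 (Variance from proximal gaps).** For a problem in $\mathcal P_\omega$ and all $\theta,\theta'$,

$$\mathbb E\|g(\theta;\xi)-g(\theta';\xi)\|^2\le6\,\tilde\omega\big(\rho+\Gamma(\theta)+\Gamma(\theta')+\beta\|\theta-\theta'\|^2\big), \tag{4}$$

$$\|\bar g(\theta)\|^2\le12\,\tilde\omega\big(\rho+\Gamma(\theta)\big). \tag{5}$$

*Proof.* For an attack $\pi$, let $F_\pi(u)=\mathbb E\ell(u,\pi)+\beta\|u-\theta\|^2$. Each $F_\pi$ is convex and continuous. The family is convex, because attacks can be mixed. Its supremum is $R(u)+\beta\|u-\theta\|^2$. All these functions have their minimizers within $G/\beta$ of $\theta$.

For a convex family of continuous convex functions on a compact convex set, the minimum and the supremum can be exchanged (Fan, 1953). Hence some attack $\pi$ satisfies

$$\mathbb E\ell(u,\pi)+\beta\|u-\theta\|^2\ge\varphi(\theta)-\rho\quad\text{for all }u. \tag{6}$$

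For (4), assume by symmetry that $\varphi(\theta)\ge\varphi(\theta')$, and let $r$ be the argument of $\tilde\omega$. Taking $u=\theta$ and $u=\theta'$ in (6) shows that $\pi$ has deficit at most $r$ at both points. Split the difference into

$$[g(\theta;\xi)-\nabla\ell(\theta,\pi)]+[\nabla\ell(\theta,\pi)-\nabla\ell(\theta',\pi)]+[\nabla\ell(\theta',\pi)-g(\theta';\xi)].$$

The three mean squares are at most $\omega(r)$, $\beta r$, and $\omega(r)$. The left side of (4) is also at most $4G^2$. This proves (4).

For (5), let $r=\rho+\Gamma(\theta)$. The gradient of $F_\pi$ is $3\beta$-Lipschitz, and (6) gives $F_\pi(\theta)-\inf F_\pi\le r$. Hence $\|\mathbb E\nabla\ell(\theta,\pi)\|^2\le6\beta r$. It follows that $\|\bar g(\theta)\|^2\le2\omega(r)+12\beta r$. Finally, $\|\bar g(\theta)\|\le G$. ▫

### 3.3 Algorithm and stochastic gradient guarantee

Lemma 1 is useful only at points with a small proximal gap. Subgradient steps make this gap small on average, so we draw the anchors at random from past iterates.

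**Algorithm 1: Adversarial training with nested anchors**

Input: integers $N,J\ge1$. Set $T=2^JN$, $\eta=1/(\beta N)$, and $\theta_0=0$. For $0\le j\le J$, cut $\{0,\dots,T-1\}$ into consecutive *level-$j$ blocks* of length $2^jN$.

1. For $t=0,\dots,T-1$, perform steps 2 and 3.
2. For $j=J,\dots,0$, if a level-$j$ block starts at $t$:
   - draw the anchor $a_j$ uniformly from the iterates of the previous level-$j$ block, or set $a_j=\theta_0$ if $t=0$;
   - let $d_j$ be the mean of $g(a_j;\xi)-g(a_{j+1};\xi)$ over $J2^jN$ fresh examples, omitting the second term if $j=J$.
3. Draw a fresh $\xi$. Set $v_t=g(\theta_t;\xi)-g(a_0;\xi)+\sum_{j=0}^Jd_j$ and $\theta_{t+1}=\theta_t-\eta v_t$.
4. Return a uniformly random one of $\theta_0,\dots,\theta_{T-1}$.

**Theorem 2 (Upper bound).** Let $\zeta\le\min\{G,\beta D_0/G\}$ and $J=\lceil\log_2(D_0/\rho)\rceil$. There is a universal constant $A$ such that, for $N\ge100A\,M_\omega(\zeta)$, Algorithm 1 returns a $\zeta$-stationary point of any problem in $\mathcal P_\omega$ with probability at least $2/3$. It makes at most $6J^22^JN$ attack calls.

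*Proof.* Step 3 makes $2T$ calls, and each of the $J+1$ levels makes at most $2JT$. This gives the count.

For $k\ge1$ we have $\min\{G^2,k^2\zeta^2\}\le kG\zeta$, so $\tilde\omega(k^2\rho)\le k\zeta^2M_\omega(\zeta)$. The choice of $N$ and (3) then give, for all $j\ge0$ and $r>0$,

$$\tilde\omega(r)\le\frac{2^jN\beta}{A}\Big(\rho+\frac r{4^j}\Big). \tag{7}$$

*Step 1: descent.* Let $\mathbb E_t$ condition on everything before step 3 at time $t$. The anchor means telescope, so $\mathbb E_tv_t=\bar g(\theta_t)+e_t$. Here $e_t$ is the sum of the sampling errors of the current $d_0,\dots,d_J$. Put

$$\nu_t=2\rho+\|e_t\|^2/\beta+\eta\,\mathbb E_t\|v_t\|^2.$$

Write $\operatorname{Av}X_t=T^{-1}\sum_{t<T}\mathbb EX_t$ and $\nu=\operatorname{Av}\nu_t$. Then $2\rho\le\nu<\infty$.

Smoothness of $\ell$ and the deficit bound give

$$\langle\bar g(\theta_t),\theta_t-u\rangle\ge R(\theta_t)-\rho-R(u)-\tfrac\beta2\|\theta_t-u\|^2.$$

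Expand the square and apply Young's inequality to the term with $e_t$. For every $u$ determined by the past,

$$\mathbb E_t\|\theta_{t+1}-u\|^2\le\|\theta_t-u\|^2+2\eta\big[R(u)+\beta\|\theta_t-u\|^2-R(\theta_t)\big]+\eta\nu_t. \tag{8}$$

For $u=\hat\theta_t$ the bracket equals $-\Gamma(\theta_t)$. Therefore

$$\mathbb E_t\varphi(\theta_{t+1})\le\varphi(\theta_t)-\big(2\Gamma(\theta_t)-\nu_t\big)/N.$$

Summing, and using $D_0\le2^J\rho$, gives

$$\operatorname{Av}\Gamma(\theta_t)\le(\rho+\nu)/2\le\nu. \tag{9}$$

*Step 2: movement within a block.* Take $u=\theta_l$ in (8), with $l\le t$. The definition of $\varphi(\theta_l)$ gives $R(\theta_l)-R(\theta_t)\le\Gamma(\theta_l)+\beta\|\theta_t-\theta_l\|^2$. Hence

$$\mathbb E_t\|\theta_{t+1}-\theta_l\|^2\le(1+4/N)\|\theta_t-\theta_l\|^2+\eta\big(2\Gamma(\theta_l)+\nu_t\big).$$

For $0\le i<2^J$, let $Y_i$ be the mean of $\mathbb E[\Gamma(\theta_t)+\nu_t]$ over level-0 block $i$. Let $Y_{-1}=D_0\ge\Gamma(\theta_0)$. By (9), $\sum_{i\ge-1}Y_i\le3\cdot2^J\nu$.

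Choose a deterministic time $l$ in block $i-1$ with $\mathbb E\Gamma(\theta_l)\le Y_{i-1}$, taking $l=0$ if $i=0$. Iterate the recursion for at most $2N$ steps, and note that $(1+4/N)^{2N}\le e^8$. The triangle inequality through $\theta_l$ gives

$$\beta\,\mathbb E\|\theta_t-\theta_{t'}\|^2\le C(Y_{i-1}+Y_i)\quad\text{for }t,t'\in[iN,(i+1)N]. \tag{10}$$

*Step 3: the anchors.* Fix a level-$j$ block $I$ with first time $t_I$. Let $Y(I)$ sum $Y_i$ over the level-0 blocks in $I$ and in its predecessor, if any, together with the index just before them. Each $Y_i$ appears in at most three such sums. By (10) and Cauchy–Schwarz, any two times in $I$ or its predecessor satisfy

$$\beta\,\mathbb E\|\theta_t-\theta_{t'}\|^2\le C2^jY(I).$$

The index of $a_j$ is independent of $\theta_0,\dots,\theta_{t_I}$. So the same bound holds for $\beta\,\mathbb E\|a_j-\theta_{t_I}\|^2$, and $\mathbb E\Gamma(a_j)\le Y(I)$. Apply the triangle inequality through $\theta_{t_I}$ and average over the $2^{J-j}$ blocks. With $a_j$ denoting the anchor in use at time $t$,

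$$\operatorname{Av}\big[\Gamma(a_j)+\beta\|a_j-\theta_t\|^2\big]\le C4^j\nu. \tag{11}$$

*Step 4: closing the estimate.* The errors that make up $e_t$ are created in a deterministic order. Each is centred given everything drawn before its batch, so they are orthogonal in $L^2$. By (4), (7), and (11), a level $j<J$ contributes to $\operatorname{Av}\|e_t\|^2$ at most

$$\frac{C2^jN\beta\nu/A}{J2^jN}=\frac{C\beta\nu}{AJ}.$$

Level $J$ contributes at most $G^2/(J2^JN)$. Since $\beta4^J\rho\ge\beta D_0^2/\rho\ge G^2$, we have $G^2=\tilde\omega(4^J\rho)$, and (7) gives the same bound for this level. Hence $\operatorname{Av}\|e_t\|^2\le C\beta\nu/A$.

Next,

$$\mathbb E_t\|v_t\|^2\le2\|\bar g(\theta_t)\|^2+2\|e_t\|^2+\mathbb E_t\|g(\theta_t;\xi)-g(a_0;\xi)\|^2.$$

Lemma 1, (9), and the cases $j=0$ of (7) and (11) give $\eta\operatorname{Av}\|v_t\|^2\le C\nu/A$. Thus $\nu\le2\rho+C\nu/A$, where $C$ does not depend on $A$.

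Taking $A=2C$ yields $\nu\le4\rho$. By (2) and (9), the output satisfies $\mathbb E\|\nabla\varphi\|^2\le32\beta\rho<\zeta^2/3$. Markov's inequality completes the proof. ▫

The modulus enters the algorithm only through the integer $N$, which can be found by doubling.

**Corollary 3 (Unknown modulus).** Let $\zeta$ be as in Theorem 2, and let the attack have deficit at most $\rho/4$. An algorithm that knows only $\beta,G,D_0,\zeta$ achieves the following on every problem satisfying Assumption 1. With probability at least $2/3$, it returns a $\zeta$-stationary point within $\tilde O(\beta D_0\zeta^{-2}M_{\omega_\star}(\zeta))$ attack calls. The notation hides logarithms of $G/\zeta$ and $\beta D_0/\zeta^2$.

*Proof.* We first build a test for a given $\theta$. Run stochastic gradient steps $u_t$ of size $1/(\beta t)$ on $R(u)+\beta\|u-\theta\|^2$, projected onto the ball of radius $G/\beta$ around $\theta$. By strong convexity, $E_t=\mathbb E\|u_t-\hat\theta\|^2$ satisfies

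$$E_{t+1}\le\Big(1-\frac2t\Big)E_t+\frac{\rho}{2\beta t}+\frac{9G^2}{\beta^2t^2}.$$

Induction from $t=2$ gives $E_t\le\rho/(4\beta)+9G^2/(\beta^2t)$. So $O(G^2/\zeta^2)$ calls estimate $\|\nabla\varphi(\theta)\|$ within $\zeta/4$ with probability at least $3/4$. Note that $G^2/\zeta^2\le\beta D_0G/\zeta^3$.

Run Algorithm 1 with tolerance $\zeta/2$ three times for each $N=1,2,4,\dots$. Stop at the first output whose estimate is at most $3\zeta/4$. Since $M_{\omega_\star}(\zeta/2)\le4M_{\omega_\star}(\zeta)\le20G^2/\zeta^2$, a valid $N$ is reached after logarithmically many rounds. Medians of repeated tests make all estimates up to that round accurate with probability $9/10$. That round contains a $(\zeta/2)$-stationary output with probability at least $26/27$. The costs of the runs form a geometric sum. ▫

### 3.4 A lower bound for every modulus

The hard problem has $n$ equally likely examples and $S$ stages. Stage $i$ hides a vector $s_i\in\{\pm1\}^n$, and example $j$ carries its entry $s_{ij}$. A parameter $k\in[1,\sqrt n]$ sets the stiffness of the adversary.

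Write $\theta=(u_0,u_1,\dots,u_S)$ with blocks in $\mathbb R^n$. Put

$$h(u)=\sqrt{1+\|u\|^2},\qquad P(u)=\nabla h(u)=u/h(u),\qquad w_i=s_i/\sqrt n,\qquad m_i=\langle w_i,P(u_i)\rangle.$$

Let $H(m)=(m-1/8)_+^3$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$b_i=(1-\psi(m_i))\prod_{1\le l<i}\psi(m_l),\qquad B_j=\sum_{i=1}^Sb_is_{ij}\in[-1,1].$$

The weights $b_i$ select the first unfinished stage. For $\delta\in[-1,1]$ and a small universal constant $\alpha$, the loss of example $j$ is

$$\begin{aligned}\bar\ell(\theta,\delta;j)={}&h(u_0)+\sum_{i=1}^S\Big[\frac{\alpha^3}4h(u_i)-H(m_i)-\alpha^2b_i\langle P(u_0),P(u_i)\rangle\Big]\\&+\alpha\Big[\delta\,n\sin\frac{u_{0j}}{\sqrt n}-\frac k2(\delta+B_j)^2\Big].\end{aligned} \tag{12}$$

Let $\bar R$ be the resulting objective. During stage $i$ the adversaries jointly pull $u_0$ toward $w_i$, and $u_0$ pulls $u_i$ after it.

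**Lemma 4 (Properties of the construction).** For a sufficiently small universal $\alpha$, the following hold for all signs.

(a) The gradient $\nabla\bar\ell$ has norm at most $C(\sqrt n+\sqrt S)$. It is $Ck$-Lipschitz in $\theta$ and $C\sqrt n$-Lipschitz in $\delta$. Moreover, $\bar R(0)-\inf\bar R\le CS$.

(b) The disagreement modulus is at most $Cn\min\{1,r/k\}$. Each function $\max_\delta\bar\ell(\cdot,\delta;j)$ has a $C(k+n/k)$-Lipschitz gradient.

(c) If $m_S<1/2$, then $\|\nabla\bar R(\theta)\|>\alpha^4$.

*Proof.* We first regard $b$ as a function of $m$. Consider independent trials with success probabilities $\psi_i=\psi(m_i)$, so that $b_i$ is the probability that the first failure occurs at $i$. Direct differentiation gives, for $i<i'$,

$$\|\partial_ib\|_1\le2\psi_i'\prod_{l<i}\psi_l,\qquad\|\partial_i^2b\|_1\le2|\psi_i''|,\qquad\|\partial_i\partial_{i'}b\|_1\le2\psi_i'\psi_{i'}'\prod_{l<i',\,l\ne i}\psi_l.$$

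The function $1-\psi$ is nonnegative with bounded second derivative, so $(\psi')^2\le C(1-\psi)$. The square of the first bound is therefore at most $Cb_i$. The square of the third is at most $C$ times the probability that the first two failures occur at $i$ and $i'$. Both families of squares sum to at most $C$.

Each $m_i$ depends on its own block and has bounded first and second derivatives. Cauchy–Schwarz and the chain rule now give

$$\|\partial_eb\|_1+\|\partial_e^2b\|_1\le C$$

for every unit direction $e$ in $\theta$. Hence $B_j$ and $\sum_ib_i\langle P(u_0),P(u_i)\rangle$ have gradients and Hessians of norm at most $C$. The rest of the sum in (12) is separable over blocks. The derivative bounds in (a) follow, using $k\le\sqrt n$.

The choice $\delta=-B_j$ makes the last bracket of (12) at least $-\sqrt n|u_{0j}|$, whose average is at least $-\|u_0\|$. Thus $\bar R\ge-S-1$, while $\bar R(0)\le S+1$. This proves (a).

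The loss is $\alpha k$-strongly concave in $\delta$. Its maximizer $\delta_j$ is the projection of $(n/k)\sin(u_{0j}/\sqrt n)-B_j$ onto $[-1,1]$. An attack of deficit $r$ has mean squared distance at most $\min\{4,2r/(\alpha k)\}$ from $\delta_j$. Also, $\delta_j$ is $(C\sqrt n/k)$-Lipschitz in $\theta$. With (a) and Danskin's formula, these facts prove (b). They also give

$$k|\delta_j+B_j|\le\sqrt n\,|u_{0j}|. \tag{13}$$

For (c), suppose that $\|\nabla\bar R\|\le\alpha^4$. In this part the constants in $O(\cdot)$ do not depend on $\alpha$. The $u_0$-block of the gradient gives

$$P(u_0)=-\frac\alpha{\sqrt n}\Big(\delta_j\cos\frac{u_{0j}}{\sqrt n}\Big)_{j\le n}+O(\alpha^2).$$

Hence $\|u_0\|\le3\alpha$. By (13) and $|1-\cos t|\le|t|$,

$$P(u_0)=\alpha B/\sqrt n+O(\alpha^2). \tag{14}$$

Let $i$ be the first index with $m_i<1/2$. Write $P,h,m,w$ for the quantities of block $i$. The Jacobian of $P$ is $DP=(I-PP^\top)/h$, and $\nabla m=DP\,w$. The $u_i$-block of the gradient is

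$$\frac{\alpha^3}4P-\chi\nabla m-\alpha^2b_i\,DP\,P(u_0),\qquad\chi=H'(m)+O(\alpha^2)\psi'(m). \tag{15}$$

The estimate of $\chi$ uses $\|\partial_ib\|_1\le2\psi'(m)$ and $n^{-1}\sum_jk|\delta_j+B_j|\le\|u_0\|\le3\alpha$. For any $\chi'\ge\alpha^3$,

$$\Big\langle\frac{\alpha^3}4P-\chi'\nabla m,\ P-w\Big\rangle=\frac{\alpha^3}4(1-h^{-2}-m)+\frac{\chi'}h(1-m^2-mh^{-2}).$$

This is at least $\alpha^3/8$ if $m<-1/2$. It is at least $\alpha^3/8+(\chi'-\alpha^3)/(4h)$ if $|m|\le1/2$. There are now two cases.

- If $m\le1/4$, then $b_i=1$, $B=s_i$, and $\psi'(m)=0$. By (14), the last term of (15) is $-\alpha^3\nabla m+O(\alpha^4)$. Take $\chi'=H'(m)+\alpha^3$.
- If $1/4<m<1/2$, then $\chi\ge1/32$. Take $\chi'=\chi$. The last term of (15) has norm $O(\alpha^3)/h$, and its contribution is absorbed by $(\chi'-\alpha^3)/(4h)$.

In both cases the inner product of (15) with $P-w$ is at least $\alpha^3/8-O(\alpha^4)$. It is also at most $2\alpha^4$, a contradiction for small $\alpha$. ▫

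The next lemma rescales the construction and shows that each stage costs order $n$ calls.

**Lemma 5 (Hidden stages).** There are universal constants $n_0,C_1$ with the following property. Let $n\ge n_0$, $1\le k\le\sqrt n$, $1\le S\le n^3$, and $\beta,\zeta>0$. After rescaling, (12) has a $\beta$-Lipschitz weight gradient and satisfies

$$\|\nabla\ell\|\le C_1\zeta(\sqrt n+\sqrt S),\qquad R(0)-\inf R\le\frac{C_1Sk\zeta^2}\beta,\qquad\omega_\star(r)\le C_1\zeta^2n\min\Big\{1,\frac{\beta r}{k^2\zeta^2}\Big\}.$$

Its weight gradient is $C_1\zeta\sqrt n$-Lipschitz in $\delta$. If $k=\sqrt n$, the per-example maxima also have $\beta$-Lipschitz gradients. A randomized algorithm that finds a $\zeta$-stationary point with probability $2/3$ for all signs needs at least $nS/512$ full calls, even if it chooses the examples.

*Proof.* Set $\ell(\theta,\delta;j)=a\lambda\,\bar\ell(\theta/\lambda,\delta;j)$, with $a=\zeta/\alpha^4$ and $\lambda=Cka/\beta$ for a large $C$. The stated bounds follow from Lemma 4(a,b).

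If $\theta$ is $\zeta$-stationary, then (2) gives $\|\nabla R(\hat\theta)\|\le\zeta$ and $\|\theta-\hat\theta\|\le\zeta/(2\beta)\le\lambda/4$. Lemma 4(c) gives $m_S(\hat\theta/\lambda)\ge1/2$. Since $m_S$ is 1-Lipschitz, $m_S(\theta/\lambda)\ge1/4$. It remains to show that such a point is hard to find. We work in unscaled coordinates and draw all signs independently and uniformly.

Suppose the algorithm makes fewer than $S\lfloor n/256\rfloor$ calls. Count its output as one more query, and group the queries into at most $S$ phases of length $\lfloor n/256\rfloor$. Consider a simulated run that answers the queries of phase $i$ with $H(m_l)$ and $\psi(m_l)$ replaced by zero for all $l\ge i$. Its answer for example $j$ depends only on $s_1,\dots,s_{i-1}$ and the single entry $s_{ij}$. It equals the true answer whenever $m_l<1/8$ for all $l\ge i$.

Fix a query of phase $i$ in the simulated run. Condition on the algorithm's randomness, on $s_1,\dots,s_{i-1}$, and on the entries of $s_i$ read so far. The query is then fixed, and all other signs remain independent and uniform. For $l\ge i$, the entries already read contribute at most $\sqrt{1/256}=1/16$ to $m_l$. By Hoeffding's inequality, the others contribute $1/16$ or more with probability at most $e^{-n/512}$.

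Outside an event of probability $S^2ne^{-n/512}$, the two runs therefore coincide and the output has $m_S<1/8$. This probability is below $1/3$ for $n\ge n_0$. So the success probability is below $1/3$ for some choice of signs. ▫

**Theorem 6 (Matching lower bound).** Let $\beta D_0\le G^2$ and $\zeta\le c\beta D_0/G$. For every modulus $\omega$, finding a $\zeta$-stationary point with probability $2/3$ on all of $\mathcal P_\omega$ requires at least $c\beta D_0\zeta^{-2}M_\omega(\zeta)$ full calls.

*Proof.* We apply Lemma 5 with

$$n=\lfloor c_1\sigma^2/\zeta^2\rfloor,\qquad S=\lfloor c_1\beta D_0/(k\zeta^2)\rfloor,$$

where $\sigma\le2G$ and $k$ are chosen below. For a small universal $c_1$, Assumption 1 holds, because $\beta D_0\le G^2$. The hypothesis makes $G/\zeta$ and $\beta D_0/(G\zeta)$ as large as needed. Let $C_2$ be a large constant depending only on $c_1$.

Suppose first that the supremum in (1) is at least $C_2G/\zeta$. Choose $k$ that attains at least half of it, and put $\sigma^2=\omega(k^2\zeta^2/\beta)$. Then $\sigma^2\ge C_2kG\zeta/2$. This gives $n\ge G/\zeta$ and $k\le4\sigma/(C_2\zeta)\le\sqrt n$. It also gives $1\le S\le G^2/\zeta^2\le n^2$. Lemma 5 and (3) yield

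$$\omega_\star(r)\le\sigma^2\min\{1,\beta r/(k^2\zeta^2)\}\le\omega(r).$$

So the problems lie in $\mathcal P_\omega$. They need at least $c\beta D_0\sigma^2/(k\zeta^4)$ calls, which is the claim in this case.

Otherwise $M_\omega(\zeta)\le(1+C_2)G/\zeta$. Take $\sigma=G$ and $k=\sqrt n$, so that $1\le S\le n$. Use the per-example maxima as losses with no adversary. These problems satisfy Assumption 1 and have $\omega_\star=0$. A full call to (12) simulates their oracle. They need at least $nS/512\ge c\beta D_0G/\zeta^3$ calls. ▫

### 3.5 Disagreement on $\ell_q$ balls

The results so far make no assumption on the data. We now show that a regular input distribution forces attacks to agree, however many local maxima the loss has. Let $q^*$ be the conjugate exponent of $q$.

**Assumption 2.** The example is $\xi=(x,y)$, the set $\Delta$ is the $\ell_q$ ball of radius $\varepsilon$ in $\mathbb R^d$, and $\ell(\theta,\delta)=f_y(\theta,x+\delta)$. The map $z\mapsto f_y(\theta,z)$ is continuously differentiable with $\|\nabla_zf_y\|_{q^*}\ge\lambda_0>0$. The gradient $\nabla_\theta f_y$ is $\kappa$-Lipschitz in $z$. Given $y$, the input has a density $p_y$ with $\int\|\nabla p_y\|\le V$.

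Put $\bar q=\max\{2,q\}$. Below, $C'$ depends only on $q,d,\varepsilon,\lambda_0,\kappa,V$.

**Lemma 7 (Distant near-ties are rare).** Let Assumption 2 hold with $1<q<\infty$. Fix $\theta$, $y$, and $\gamma,t>0$. Consider the event that two points of $\Delta$ at $\ell_\infty$ distance at least $t$ both have loss within $\gamma$ of the maximum. Its probability over $x$ is at most $C'\gamma/t^{\bar q}$.

*Proof.* Write $f=f_y(\theta,\cdot)$.

*Step 1: an exact penalty.* Let $U(\delta)=\lambda_0\|\delta\|_q^{\bar q}/(\bar q\,\varepsilon^{\bar q-1})$. For some $\mu>0$ depending on $q,\varepsilon,\lambda_0$,

$$\langle\nabla U(\delta)-\nabla U(\delta'),\delta-\delta'\rangle\ge\mu\|\delta-\delta'\|_\infty^{\bar q}\quad\text{on }\mathbb R^d. \tag{16}$$

For $q\ge2$ this follows from $(|a|^{q-2}a-|b|^{q-2}b)(a-b)\ge2^{2-q}|a-b|^q$. For $q<2$ it follows from the $(q-1)$-strong convexity of $\frac12\|\cdot\|_q^2$ in the $\ell_q$ norm (Ball et al., 1994).

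In the interior of $\Delta$ we have $\|\nabla U\|_{q^*}<\lambda_0$. So $f(x+\delta)-U(\delta)$ is maximized over $\Delta$ on the boundary, where $U$ takes its largest value. Every $\gamma$-maximizer of the loss is therefore a $\gamma$-maximizer of the penalized loss.

*Step 2: ties between two fixed sets.* Let $Z_1,Z_2\subset\mathbb R^d$ be nonempty unions of slabs of positive width, at $\ell_\infty$ distance at least $t/2$ from each other. Let $E$ be the set of $x$ for which each of them contains a point $x+\delta$ with $\delta$ a $\gamma$-maximizer. We claim that

$$\Pr(E)\le\frac{9e^2\gamma\,(d+r_0V)}{\mu(t/2)^{\bar q}},\qquad r_0=\varepsilon\sqrt d. \tag{17}$$

We prove this for $\gamma$-maximizers of the penalized loss and any continuous $f$. By truncation and Fatou's lemma, we may assume that $f$ is bounded.

Let $Z_0=\mathbb R^d$. For $\Lambda\ge1$, let $U_\Lambda=U+\Lambda\operatorname{dist}(\cdot,\Delta)^2$, which still satisfies (16). For $0<\tau\le\gamma$ and $a\in\{0,1,2\}$, define

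$$\Phi_a(x)=\tau\log\int_{Z_a}e^{(f(z)-U_\Lambda(z-x))/\tau}\,dz,\qquad\pi_a(x)=\frac{e^{\Phi_a/\gamma}}{\sum_{a'}e^{\Phi_{a'}/\gamma}}.$$

Let $Q_a$ be the Gibbs measure on $Z_a$ defined by this integrand. Draw $a$ from $\pi$ and then $z$ from $Q_a$. Put $W=\nabla U_\Lambda(z-x)$ and $F(x)=\mathbb Ez$. Differentiation under the integral gives

$$\operatorname{div}F=\frac1\tau\,\mathbb E\operatorname{tr}\operatorname{Cov}(z,W\mid a)+\frac1\gamma\operatorname{tr}\operatorname{Cov}\big(\mathbb E[z\mid a],\mathbb E[W\mid a]\big).$$

The conditional traces are nonnegative, because $\nabla U_\Lambda$ is monotone. Use $\tau\le\gamma$ and the law of total covariance. For an independent copy $(z',W')$,

$$\operatorname{div}F\ge\frac1{2\gamma}\mathbb E\langle z-z',W-W'\rangle\ge\frac{\pi_1\pi_2\,\mu(t/2)^{\bar q}}\gamma. \tag{18}$$

We next bound $F(x)-x$. For $s\ge r_0$, let $O_s=\{z:\|z-x\|>s\}$, and let $\Phi^s$ be defined like $\Phi_a$ with domain $O_s$. Then

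$$\pi_aQ_a(O_s)\le e^{(\Phi_a-\Phi_0)/\gamma}Q_a(O_s)^{\tau/\gamma}\le e^{(\Phi^s-\Phi_0)/\gamma}\le C''e^{-\Lambda(s-r_0)^2/(2\gamma)}.$$

In the last step, $\Phi_0$ is bounded below by integrating over $x+\Delta$. In $\Phi^s$, half of the quadratic penalty gives the decay and the other half bounds the integral. The constant $C''$ is independent of $x,\tau,\Lambda,s$. Hence $\sup_x\|F(x)-x\|\le r_0+o(1)$ as $\Lambda\to\infty$, uniformly in $\tau$.

Integrate by parts against $p_y$, using a cutoff and $\operatorname{div}F\ge0$. This gives

$$\int p_y\operatorname{div}F\le d+(r_0+o(1))V.$$

Now let $\tau\to0$ and then $\Lambda\to\infty$. The value $\Phi_0$ tends to the penalized maximum over $\Delta$. On $E$, the limits of $\Phi_1$ and $\Phi_2$ lie at most $\gamma$ below it. So $\liminf\pi_1\pi_2\ge1/(9e^2)$ on $E$. Fatou's lemma and (18) prove (17).

*Step 3: random slabs.* Fix a coordinate $i$. For $l\in\mathbb Z$, give the slab $\{lt/2\le z_i<(l+1)t/2\}$ an independent uniform sign. Put slab $l$ in $Z_1$ if signs $l$ and $l+1$ are both positive, and in $Z_2$ if both are negative. Almost surely these sets are nonempty and at distance at least $t/2$.

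If $|z_i-z_i'|\ge t$, the slab indices of $z$ and $z'$ differ by at least two. So $z\in Z_1$ and $z'\in Z_2$ with probability $1/16$. Average (17) over the signs and sum over $i$. The event in the lemma has probability at most $16d$ times the right side of (17). ▫

**Proposition 8 (Modulus of an $\ell_q$ ball).** Let Assumption 2 hold with $1<q<\infty$. For $r\le1/2$,

$$\omega_\star(r)\le C'\begin{cases}r^{1/2},&q<4,\\ r^{1/2}\log(1/r),&q=4,\\ r^{2/q},&q>4.\end{cases}$$

*Proof.* Let $\delta,\delta'$ have deficit at most $r$. Markov's inequality and Lemma 7 give

$$\Pr(\|\delta-\delta'\|_\infty\ge t)\le2r/\gamma+C'\gamma/t^{\bar q}.$$

The best $\gamma$ makes this at most $C'\sqrt r\,t^{-\bar q/2}$. Hence

$$\omega_\star(r)\le\kappa^2d\int_0^{2\varepsilon}2t\min\{1,C'\sqrt r\,t^{-\bar q/2}\}\,dt.$$

Splitting the integral at $t=r^{1/\bar q}$ gives the three cases. ▫

## 4 Results and Discussion

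We now state the general characterization (Section 4.1), apply it to smoothing (Section 4.2), and derive the $\ell_q$ exponents (Section 4.3). Section 4.4 lists what is not covered.

### 4.1 Optimal complexity at a given level of disagreement

Let $Q_{\rm attack}$ and $Q_{\rm full}$ be the least numbers of calls, to the respective oracles, with which a randomized algorithm finds a $\zeta$-stationary point with probability $2/3$ on every problem in $\mathcal P_\omega$.

**Theorem 9 (Optimal complexity).** Let $\beta D_0\le G^2$ and $\zeta\le c\beta D_0/G$. For every modulus $\omega$,

$$c\,\frac{\beta D_0}{\zeta^2}M_\omega(\zeta)\le Q_{\rm full}\le Q_{\rm attack}\le C\,\frac{\beta D_0}{\zeta^2}M_\omega(\zeta)\log^2\frac{\beta D_0}{\zeta^2}.$$

*Proof.* The outer inequalities are Theorems 6 and 2. The middle one holds because a full call simulates an attack call. ▫

Table 1 evaluates the formula in five cases.

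**Table 1. Optimal number of calls, up to logarithms**

| Modulus $\omega(r)$ | Typical source | Calls |
|---|---|---|
| $0$ | No adversary | $\beta D_0G/\zeta^3$ |
| $\sigma^2$ | Candidate gradients within $\sigma$ of each other | $\beta D_0(G/\zeta^3+\sigma^2/\zeta^4)$ |
| $\min\{G^2,Lr\}$, $L\ge\beta$ | Strongly concave inner problem | $\min\{D_0G\sqrt{\beta L}/\zeta^3,\ \beta D_0G^2/\zeta^4\}$ |
| $G^2\min\{1,r^a\}$, $0\le a\le1$ | Power-law agreement | $\zeta^{-\max\{3,\,4-2a\}}$ for fixed $\beta,G,D_0$ |
| $4G^2$ | No information | $\beta D_0G^2/\zeta^4$ |

The second row replaces $G^2$ in the subgradient rate by the squared spread of the candidate gradients. The fourth row shows a threshold, which holds in general. If $\omega(r)=O(\sqrt r)$, then $M_\omega(\zeta)=O(1/\zeta)$. Conversely, the term $k=1$ in (1) shows that a complexity of $\tilde O(\zeta^{-3})$ forces $\omega(r)=\tilde O(\sqrt r)$ as $r\to0$.

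### 4.2 What smoothing the adversary can gain

One full call yields the smoothed gradient of an example for every temperature, base measure, and set of restarts. Algorithm 1 uses none of this information. By Theorem 9, smoothing improves its worst-case cost on $\mathcal P_\omega$ by at most a squared logarithm. This holds for large moduli as well as small ones.

The modulus is tied to the diagnostic of Sert (2026). For $K\ge2$ fixed candidates, let $C_\tau$ be the Gibbs covariance of their gradients at temperature $\tau$. Put $s(\tau)=\sup_\theta\mathbb E\operatorname{tr}C_\tau$. Then

$$2s(\tau)\le\omega_\star(\tau\log K),\qquad\omega_\star(r)\le e^2K^2s(\tau)+8G^2r/\tau.$$

For the first bound, take two independent Gibbs draws, each of which has deficit at most $\tau\log K$. For the second, every candidate within $\tau$ of the maximum has Gibbs weight at least $1/(eK)$. Two attacks of deficit $r$ both choose such candidates except with probability $2r/\tau$.

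Thus the covariance that measures the curvature of the smoothed loss also controls the cost of training without smoothing.

### 4.3 The exponent of an $\ell_q$ threat model

**Theorem 10 (Transition at $q=4$).** Fix $1<q\le\infty$, $d\ge2$, and positive constants $\beta,G,D_0,\varepsilon,\lambda_0,\kappa,V$. Consider all problems that satisfy Assumptions 1 and 2, with any number of weights. As $\zeta\to0$, the optimal number of calls to either oracle is

$$\tilde\Theta\big(\zeta^{-\max\{3,\ 4-4/q\}}\big).$$

*Proof.* For $q\le4$, Proposition 8 and $\omega_\star\le4G^2$ give $M_{\omega_\star}(\zeta)=\tilde O(1/\zeta)$. For $4<q<\infty$ they give $M_{\omega_\star}(\zeta)=O(\zeta^{4/q-2})$. For $q=\infty$ the same bound follows from $\omega_\star\le4G^2$ alone. Theorem 2 gives the upper bound.

For the lower bound we may decrease $D_0$, so assume $\beta D_0\le G^2$. Let the label be the example index $j$. Let $x$ be independent of $j$, with a compactly supported admissible density. Adding $\lambda_0z_2$ to the adversary-free losses in the proof of Theorem 6 changes $R$ by a constant. This gives $\Omega(\zeta^{-3})$ for every $q$.

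Now let $q>4$. Put $s=c_2\zeta^{2/q}\le\varepsilon$, $n=\lfloor c_3s^2/\zeta^2\rfloor$, and $S=\lfloor c_3/\zeta^2\rfloor$. The small constants $c_2,c_3$ depend on the fixed parameters. For small $\zeta$ we have $n\ge n_0$ and $1\le S\le n^3$. Let $\ell^\circ$ and $R^\circ$ come from Lemma 5 with $k=1$ and tolerance $2\zeta$. Define

$$f_j(\theta,z)=\lambda_0z_2+\ell^\circ\big(\theta,\sin(\pi z_1/s);j\big).$$

Its weight gradient is $(2\pi C_1\zeta\sqrt n/s)$-Lipschitz in $z$, and $\partial f_j/\partial z_2=\lambda_0$. Both assumptions hold for small $c_3$.

As $\delta_1$ ranges over $[-s,s]$, the sine takes every value in $[-1,1]$. For such $\delta_1$ the ball allows $\delta_2\ge\varepsilon-s^q/\varepsilon^{q-1}$, and it allows $\delta_2=\varepsilon$ if $q=\infty$. For small $c_2$, therefore,

$$0\le R^\circ+\lambda_0(\mathbb Ex_2+\varepsilon)-R\le\zeta^2/(4\beta).$$

Adding the strong convexity inequalities of the two proximal problems gives $\beta\|\hat\theta-\hat\theta^\circ\|^2\le\zeta^2/(4\beta)$. By (2), the two envelope gradients differ by at most $\zeta$. Every $\zeta$-stationary point of $R$ is thus $2\zeta$-stationary for $R^\circ$. A full call to $\ell^\circ$ simulates one to $f_j$, so Lemma 5 gives $\Omega(nS)=\Omega(\zeta^{4/q-4})$ calls. ▫

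The transition does not occur where smoothness is lost. For $q>2$, the linear loss $\langle\theta,z\rangle$ already contributes $\varepsilon\|\theta\|_{q^*}$ to $R$, and its gradient is not Lipschitz near the coordinate hyperplanes. The exponent of smooth training nevertheless persists up to $q=4$.

### 4.4 Limitations

We count oracle calls and do not bound the cost of an attack. The required deficit is easy to achieve on a finite candidate list, but projected gradient ascent need not achieve it on a ball. The constants and the modulus are global in the weights. Sert (2026) measured a top eigenvalue at trained weights, which suggests a small modulus but does not certify one.

The lower bounds are worst-case statements. They use many weights and up to order $G^2/\zeta^2$ examples, and Theorem 9 assumes $\beta D_0\le G^2$. Smoothing may still help on a particular problem or on a smaller training set. The upper-bound constants in Theorem 10 grow polynomially with the input dimension. We do not know whether the squared logarithm is necessary. Finally, stationarity does not by itself imply robust accuracy.

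## 5 Conclusion

We determined the oracle complexity of adversarial training in terms of the disagreement between near-optimal attacks. A common attack for nearby weights makes variance reduction work for discontinuous gradients. A scalar adversary per example shows that the resulting rate is optimal for every modulus, up to a squared logarithm, even against methods that see every perturbation. Robustness leaves the exponent of ordinary training unchanged up to the threshold $\omega(r)\asymp\sqrt r$. On $\ell_q$ balls with regular data and nonvanishing input gradients, the exponent is $\max\{3,4-4/q\}$. Estimating the modulus along the training paths of large networks would show how much of this gain is available in practice.
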